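# A Linear Proof of Almost Global Stability for a Cascaded Single-Range-Aided Navigation Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the stability theorem of Sifour, Berkane and Tayebi for their single-range-aided observer, in which a Riccati observer supplies a gravity estimate to a complementary filter on $\mathrm{SO}(3)$. We assume noise-free measurements, uniform observability, two non-collinear reference vectors, and the usual continuity and boundedness conditions for Riccati observers. The attitude error, including the effect of the inexact gravity estimate, is then described exactly by a linear differential equation for an unnormalized quaternion. Convergence, local exponential stability, instability of the undesired equilibria and Almost Global Asymptotic Stability (AGAS) all follow from this equation. In particular, once the initial error of the Riccati stage is fixed, the initial attitudes from which the filter fails correspond to one hyperplane of $\mathbb R^4$.

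## 1. Introduction

### 1.1 Motivation and prior work

A vehicle that moves richly enough can navigate with an Inertial Measurement Unit (IMU), a magnetometer and its distance to one anchor. Sifour et al. (2025) achieve this in two stages. A Riccati observer, built on the state augmentation of Theodosis et al. (2021), estimates position, velocity and gravity in the body frame. The complementary filter of Mahony et al. (2008) then uses the estimated gravity as a vector measurement. Their Theorem 1 states that this cascade is AGAS under uniform observability.

The first stage is covered by classical theory (Kalman, 1960; Bucy, 1967; Hamel and Samson, 2017). The difficulty lies in the second. The filter has unstable equilibria, and one must show that the decaying, time-varying gravity error does not steer a set of positive measure into them.

Sifour et al. sketch a proof and refer to Wang et al. (2022) for the details. That argument combines a Lyapunov analysis of the cascade, linearization at the undesired equilibria, and the stable manifold theorem. Another route to such results, taken by Wang and Tayebi (2021, Proposition 1), goes through almost global input-to-state stability (ISS). It rests on a theorem of Angeli and Praly (2011), and assumes that the weighting matrix has distinct eigenvalues so that the equilibria are isolated. More recently, Bouazza et al. (2026) gave an elementary proof for a cascade that estimates a single direction on $\mathbb S^2$. They use a Lyapunov function, Barbalat's lemma, a comparison of two solutions, and Fubini's theorem. Their result does not cover the two-vector filter on $\mathrm{SO}(3)$.

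The work closest to our method is that of Berkane and Tayebi (2016, Theorem 1). They showed that, with exact measurements, the Rodrigues vector of the filter error obeys a linear time-invariant equation. That chart omits the rotations by $\pi$, which a perturbed trajectory can cross, and a gravity error makes the equation nonlinear.

### 1.2 Contributions and organization

Our observation is that linearity survives the gravity error if the Rodrigues vector is replaced by its homogeneous coordinates, that is, by an unnormalized quaternion. Two classical facts suggest this. A vector-alignment cost is a quadratic form in the quaternion, as in Davenport's method (see Markley and Mortari, 2000). The gradient flow of a quadratic form on a sphere is a normalized linear flow (Helmke and Moore, 1994).

The attitude analysis thus becomes linear. It needs no Lyapunov function on $\mathrm{SO}(3)$, invariance principle, stable manifold, or ISS theorem, and repeated eigenvalues require no separate treatment. Under the same hypotheses, it also shows that each solution converges exponentially to a single equilibrium, and it identifies the exceptional set. The two facts about linear systems that we use are classical, and we prove both.

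Sections 2 and 3 give the notation and recall the observer. Section 4 derives the linear equation and proves the theorem. Section 5 states the two linear lemmas, whose proofs are in the Appendix.

## 2. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb S^2$ for the unit sphere of $\mathbb R^3$, and $[x]_\times y=x\times y$. The rotations by $\pi$ form the set
$$\Pi:=\{2uu^\top-I_3: u\in\mathbb S^2\}.$$
As a smooth image of $\mathbb S^2$, it has measure zero in the three-dimensional group $\mathrm{SO}(3)$. An equilibrium is AGAS if it is stable and, for each initial time, attracts all initial states outside a set of measure zero.

A quaternion $z\in\mathbb H=\mathbb R\oplus\mathbb R^3$ has real part $z_0=\operatorname{Re}z$ and vector part $z_v=\operatorname{Im}z$. The norm is multiplicative, and vectors multiply by $xy=-x^\top y+x\times y$. Since $x^2=-\|x\|^2$ and $xy+yx=-2x^\top y$,
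$$xzx+\|x\|^2z=2\big(\|x\|^2I_3-xx^\top\big)z_v,\qquad x\in\mathbb R^3,\ z\in\mathbb H. \tag{1}$$

The formula $\mathcal R(z)x:=zxz^{-1}$ defines a smooth homomorphism from $\mathbb H\setminus\{0\}$ onto $\mathrm{SO}(3)$, unchanged by real rescaling of $z$. It sends $\cos\frac\theta2+u\sin\frac\theta2$ to the rotation by $\theta$ about $u\in\mathbb S^2$. Hence $\mathcal R(u)=2uu^\top-I_3$, and
$$\|\mathcal R(z)-I_3\|=\frac{2\|z_v\|}{\|z\|},\qquad \mathcal R(z)\in\Pi\iff z_0=0. \tag{2}$$
Along a curve $z(t)\ne0$, the derivative of $zxz^{-1}$ is the commutator of $\dot zz^{-1}$ with $zxz^{-1}$. Therefore
$$\frac{d}{dt}\mathcal R(z)=\big[2\operatorname{Im}(\dot zz^{-1})\big]_\times\mathcal R(z). \tag{3}$$

## 3. Problem Formulation

We recall the design of Sifour et al. (2025), with the anchor at the origin. The attitude satisfies $\dot R=R[\omega]_\times$. The gravity vector $g$ and the reference vector $m$ are known and constant in the inertial frame. The body-frame position, velocity and gravity $g^{\mathcal B}=R^\top g$ satisfy
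$$\dot p^{\mathcal B}=-[\omega]_\times p^{\mathcal B}+v^{\mathcal B},\qquad \dot v^{\mathcal B}=-[\omega]_\times v^{\mathcal B}+g^{\mathcal B}+a^{\mathcal B},\qquad \dot g^{\mathcal B}=-[\omega]_\times g^{\mathcal B}.$$
The noise-free measurements are $\omega$, the apparent acceleration $a^{\mathcal B}$, the vector $m^{\mathcal B}=R^\top m$, and $y=\frac12\|p^{\mathcal B}\|^2$.

The augmented state
$$x:=\operatorname{col}\big(y,\ p^{\mathcal B\top}v^{\mathcal B},\ \|v^{\mathcal B}\|^2+p^{\mathcal B\top}g^{\mathcal B},\ 3v^{\mathcal B\top}g^{\mathcal B},\ p^{\mathcal B},\ v^{\mathcal B},\ g^{\mathcal B}\big)\in\mathbb R^{13}$$
satisfies $\dot x=\mathcal A(t)x+f(t)$ and $y=\mathcal Cx$. Here $\mathcal C=[1\ \ 0_{1\times12}]$, the known input is $f=\operatorname{col}(0,0,0,3\|g\|^2,0_{3\times1},a^{\mathcal B},0_{3\times1})$, and
$$\mathcal A=\begin{bmatrix}
0&1&0&0&0&0&0\\
0&0&1&0&a^{\mathcal B\top}&0&0\\
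0&0&0&1&0&2a^{\mathcal B\top}&0\\
0&0&0&0&0&0&3a^{\mathcal B\top}\\
0&0&0&0&-[\omega]_\times&I_3&0\\
0&0&0&0&0&-[\omega]_\times&I_3\\
0&0&0&0&0&0&-[\omega]_\times
\end{bmatrix}.$$
(We have restored a factor $3$ in $f$ that is missing in the source. The input cancels from the error equation.)

The first stage of the observer is
$$\dot{\hat x}=\mathcal A\hat x+f+P\mathcal C^\top Q\,(y-\mathcal C\hat x),\qquad \dot P=\mathcal AP+P\mathcal A^\top-P\mathcal C^\top Q\,\mathcal CP+V, \tag{4}$$
where $P(0)>0$, and the scalar $Q(t)$ and the symmetric matrix $V(t)$ are uniformly positive definite. With $\hat g^{\mathcal B}$ the last block of $\hat x$ and gains $k_1,\rho_1,\rho_2>0$, the second stage is
$$\dot{\hat R}=\hat R[\omega+k_1\sigma]_\times,\qquad \sigma=\rho_1\,m^{\mathcal B}\times\hat R^\top m+\rho_2\,\hat g^{\mathcal B}\times\hat R^\top g. \tag{5}$$

**Assumption 1.** The signals $\omega,a^{\mathcal B},Q,V$ are continuous on $[0,\infty)$, and $a^{\mathcal B},Q,V$ are bounded.

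These are standing conditions of the Riccati theory on which the source relies, although its theorem does not list them. Remark 4 explains their role.

The true trajectory and $P(0),Q,V$ are fixed throughout. We study the errors $\tilde x:=x-\hat x$ and $\tilde R:=R\hat R^\top$. Set
$$M_\pi:=\rho_1mm^\top+\rho_2gg^\top,\qquad \mathcal U_\pi:=\{2uu^\top-I_3: u\in\mathbb S^2\text{ is an eigenvector of }M_\pi\}.$$
The source describes $\mathcal U_\pi$ as this set of rotations by $\pi$, but prints $I_3-2uu^\top$, which has determinant $-1$.

## 4. Main results

### 4.1 Linear Quaternion Model

By (4), the error $\tilde x$ satisfies
$$\dot{\tilde x}=(\mathcal A-P\mathcal C^\top Q\,\mathcal C)\,\tilde x. \tag{6}$$
Let $\tilde g:=R(g^{\mathcal B}-\hat g^{\mathcal B})$. This signal does not depend on $\hat R$, and $\|\tilde g\|\le\|\tilde x\|$. From (5) we get $\dot{\tilde R}=-k_1[R\sigma]_\times\tilde R$, that is,
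$$\dot{\tilde R}=-k_1\big[\rho_1\,m\times\tilde Rm+\rho_2\,(g-\tilde g)\times\tilde Rg\big]_\times\tilde R. \tag{7}$$

Now consider the real-linear equation on $\mathbb H$
$$\dot z=-\frac{k_1}{2}\Big(\rho_1\,mzm+\rho_2\,(g-\tilde g)zg+\operatorname{tr}(M_\pi)\,z\Big). \tag{8}$$
A nonzero solution exists for all $t\ge t_0$ and never vanishes. Multiplying (8) on the right by $z^{-1}$ and taking vector parts gives
$$2\operatorname{Im}(\dot zz^{-1})=-k_1\big(\rho_1\,m\times\mathcal R(z)m+\rho_2\,(g-\tilde g)\times\mathcal R(z)g\big).$$
By (3), $\mathcal R(z)$ solves (7). By uniqueness, any choice of $z(t_0)$ with $\mathcal R(z(t_0))=\tilde R(t_0)$ gives
$$\tilde R(t)=\mathcal R(z(t))\qquad\text{for all }t\ge t_0.$$

By (1), equation (8) reads
$$\boxed{\ \dot z=-Dz+E(t)z\ } \tag{9}$$
where
$$D:=\operatorname{blkdiag}(0,\Lambda),\qquad \Lambda:=k_1\big(\operatorname{tr}(M_\pi)I_3-M_\pi\big),\qquad E(t)z:=\frac{k_1\rho_2}{2}\,\tilde g(t)\,z\,g.$$
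We have $\|E\|\le\kappa\|\tilde x\|$ with $\kappa:=k_1\rho_2\|g\|/2$. The matrix $\Lambda$ has the same eigenvectors as $M_\pi$. It is positive definite when $m$ and $g$ are non-collinear, because
$$u^\top\Lambda u=k_1\big(\rho_1\|m\times u\|^2+\rho_2\|g\times u\|^2\big).$$

### 4.2 Stability of the Cascaded Observer

The following is Theorem 1 of Sifour et al. (2025), with sharper conclusions in i) and iii).

**Theorem 1.** *Let Assumption 1 hold, let $(\mathcal A(t),\mathcal C)$ be uniformly observable (see Section 5), and let $m$ and $g$ be non-collinear. Then the errors of the observer (4)–(5) have the following properties.*

*i) Each solution $(\tilde R,\tilde x)$ converges to a point of $(\{I_3\}\cup\mathcal U_\pi)\times\{0\}$. The convergence is exponential, with constants that may depend on the solution.*

*ii) The equilibrium $(I_3,0)$ is locally exponentially stable, uniformly in the initial time.*

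*iii) Every point of $\mathcal U_\pi\times\{0\}$ is an unstable equilibrium, and $(I_3,0)$ is AGAS. More precisely, for each $t_0$ and $\tilde x(t_0)$ there is $R_\star\in\mathrm{SO}(3)$ such that $\tilde R(t)\to I_3$ if and only if $\tilde R(t_0)\notin R_\star\Pi$.*

**Proof.** By Lemma 2, there are $c,\alpha>0$ such that
$$\|\tilde x(t)\|\le c\,e^{-\alpha(t-t_0)}\|\tilde x(t_0)\|,\qquad t\ge t_0\ge0. \tag{10}$$
Decreasing $\alpha$ if necessary, assume that $\Lambda\ge2\alpha I_3$. Then
$$\|E(t)\|\le\alpha\varepsilon\,e^{-\alpha(t-t_0)},\qquad \varepsilon:=\frac{\kappa c}{\alpha}\|\tilde x(t_0)\|.$$

*Item i).* Since $E$ decays exponentially, Lemma 3 shows that each nonzero solution of (9) satisfies
$$e^{\lambda t}z(t)\to w\ \text{ exponentially},\qquad Dw=\lambda w,\quad w\ne0, \tag{11}$$
for some $\lambda$ and $w$. Hence $\tilde R(t)=\mathcal R(e^{\lambda t}z(t))\to\mathcal R(w)$ exponentially. If $\lambda=0$, then $w$ is real and $\mathcal R(w)=I_3$. If $\lambda>0$, then $w\in\mathbb R^3$ is an eigenvector of $M_\pi$ and $\mathcal R(w)\in\mathcal U_\pi$. Together with (10), this proves i).

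*Item ii).* Suppose that $\|\tilde R(t_0)-I_3\|\le1$ and $\varepsilon\le1/8$. By (2), we can choose $z(t_0)$ of norm one with $z_0(t_0)\ge\sqrt3/2>3/4$. Since $D\ge0$, Gronwall's inequality gives $\|z(t)\|\le e^{\varepsilon}\le2$, so $\|Ez\|\le2\alpha\varepsilon e^{-\alpha(t-t_0)}$. Variation of constants in the two blocks of (9) gives
$$z_0(t)\ge\tfrac34-2\varepsilon\ge\tfrac12,\qquad \|z_v(t)\|\le\big(\|z_v(t_0)\|+2\varepsilon\big)e^{-\alpha(t-t_0)}. \tag{12}$$
By (2),
$$\|\tilde R(t)-I_3\|\le4\|z_v(t)\|\le\big(2\|\tilde R(t_0)-I_3\|+8\varepsilon\big)e^{-\alpha(t-t_0)}.$$
Together with (10), this proves ii).

*Item iii).* Let $u\in\mathbb S^2$ satisfy $\Lambda u=\lambda u$, and take $\tilde x\equiv0$, so that $E\equiv0$. For each real $s$, the function $z(t)=s+e^{-\lambda(t-t_0)}u$ solves (9). For $s=0$ it gives the constant solution $\tilde R=2uu^\top-I_3$. For small $s\ne0$ it gives solutions that start arbitrarily close to this one and tend to $I_3$. So every point of $\mathcal U_\pi\times\{0\}$ is an unstable equilibrium.

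Now fix any $t_0$ and $\tilde x(t_0)$, which fixes $E(\cdot)$. By (11), every solution of (9) has a real limit, equal to $w$ if $\lambda=0$ and to $0$ otherwise. Thus
$$\ell(z(t_0)):=\lim_{t\to\infty}z(t)$$
defines a linear functional $\ell:\mathbb H\to\mathbb R$, and $\tilde R(t)\to I_3$ exactly when $\ell(z(t_0))\ne0$.

This functional is not zero. Indeed, choose $T\ge t_0$ with $\kappa c\|\tilde x(T)\|/\alpha\le1/8$. The solution of the linear equation (9) with $z(T)=1$ is defined on all of $[t_0,\infty)$. By (12), applied from time $T$, its limit is at least $1/2$.

We may therefore write $\ell(z)=\operatorname{Re}(n^{-1}z)$ for some nonzero $n\in\mathbb H$. Put $R_\star:=\mathcal R(n)$. By (2), $\ell(z(t_0))=0$ if and only if $R_\star^\top\tilde R(t_0)\in\Pi$. So the exceptional attitudes form the null set $R_\star\Pi$.

Finally, the set of initial pairs $(\tilde R(t_0),\tilde x(t_0))$ attracted to $(I_3,0)$ is open, by ii) and continuous dependence on initial conditions. Its complement is closed and has a null section for each $\tilde x(t_0)$. As in Bouazza et al. (2026), Fubini's theorem shows that this complement has measure zero. $\square$

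## 5. Analysis of the Linear Subsystems

It remains to justify (10) and (11). Let $\Phi(s,t)$ be the transition matrix of $\mathcal A$, so that $\partial_s\Phi(s,t)=\mathcal A(s)\Phi(s,t)$ and $\Phi(t,t)=I_{13}$.

**Definition 1 (Uniform Observability).** The pair $(\mathcal A(t),\mathcal C)$ is uniformly observable if, for some $\delta,\mu>0$ and every $t\ge0$,
$$W(t):=\frac1\delta\int_t^{t+\delta}\Phi(s,t)^\top\mathcal C^\top\mathcal C\,\Phi(s,t)\,ds\ge\mu I_{13}.$$

The first lemma is the classical stability property of the Kalman–Bucy filter (Kalman, 1960; Bucy, 1967).

**Lemma 2.** *Under Assumption 1 and uniform observability, $P(t)$ exists and is positive definite for all $t\ge0$, and there are $c,\alpha>0$ such that all solutions of (6) satisfy (10).*

Appendix A gives the usual duality proof. The second lemma is an easy case of classical asymptotic integration (see Coddington and Levinson, 1955).

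**Lemma 3.** *Let $D$ be a real symmetric matrix, and let $E(t)$ be continuous on $[t_0,\infty)$ with $E(t)=O(e^{-\alpha t})$ for some $\alpha>0$. For each nonzero solution of $\dot z=-Dz+E(t)z$, there are an eigenvalue $\lambda$ of $D$, a corresponding eigenvector $w\ne0$, and $\gamma>0$ such that $e^{\lambda t}z(t)=w+O(e^{-\gamma t})$.*

Appendix B proves it by direct integration.

**Remark 4.** The bounds in Assumption 1 serve only to obtain (10). The proof of Theorem 1 therefore applies whenever the first stage is exponentially stable in this sense, which is the premise of the source's sketch.

The bounds cannot simply be omitted. For bounded $a^{\mathcal B}$, take $Q=1$ and $P(t)=e^{bt}I_{13}$ with $b\ge1+\sup_t\|\mathcal A+\mathcal A^\top\|$, and define $V$ by the Riccati equation in (4). Then $V\ge I_{13}$, but $V$ is unbounded. The gain $e^{bt}\mathcal C^\top$ corrects only the first coordinate, so $\|\tilde g\|$ is constant and i) fails.

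## 6. Conclusion

The attitude error of the cascaded observer is the image of a linear system on $\mathbb R^4$. Under the hypotheses of Theorem 1, its possible limits correspond to the eigenvectors of one constant symmetric matrix. For each initial error of the first stage, its exceptional initial values correspond to the kernel of one linear functional. The range measurement enters only through (10), so the argument also applies when the gravity estimate comes from another exponentially stable first stage that does not depend on $\hat R$.

## Appendix

### A. Proof of Lemma 2

The matrix $\mathcal A+\mathcal A^\top$ does not contain $\omega$, so $\bar a:=\sup_t\|\mathcal A+\mathcal A^\top\|$ is finite, and $\|\Phi(s,t)\|\le e^{\bar a|s-t|/2}$. Choose $\bar q,\underline v>0$ with $Q\le\bar q$ and $V\ge\underline vI_{13}$. We work on the maximal interval on which $P$ exists and is positive definite.

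*Bound on $P^{-1}$.* The matrix $N:=P^{-1}$ satisfies
$$\dot N=-N\mathcal A-\mathcal A^\top N+\mathcal C^\top Q\,\mathcal C-NVN. \tag{13}$$
Its trace $\tau$ obeys $\dot\tau\le\bar a\tau+\bar q-\underline v\tau^2/13$. The right side is negative for large $\tau$, so $N$ is bounded.

*Bound on $P$.* Fix $t$ and a unit vector $\eta$. For a continuous scalar input $\nu$, let $\zeta$ solve $\dot\zeta=-\mathcal A^\top\zeta+\mathcal C^\top\nu$ with $\zeta(t)=\eta$. By (4),
$$\frac{d}{ds}\,\zeta^\top P\zeta=\zeta^\top V\zeta+2\nu\,\mathcal CP\zeta-Q(\mathcal CP\zeta)^2\le\zeta^\top V\zeta+\frac{\nu^2}{Q}. \tag{14}$$
If $t\le\delta$, take $r=0$ and $\nu=0$. If $t>\delta$, take $r=t-\delta$ and
$$\nu(s)=\delta^{-1}\,\mathcal C\,\Phi(s,r)\,W(r)^{-1}\Phi(t,r)^\top\eta.$$
In the second case, integrating $\frac d{ds}\big(\Phi(s,r)^\top\zeta\big)=\Phi(s,r)^\top\mathcal C^\top\nu$ over $[r,t]$ shows that $\zeta(r)=0$.

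In both cases, $\nu$ and $\zeta$ are bounded on $[r,t]$ independently of $t$ and $\eta$, by the bound on $\Phi$ and by $\|W^{-1}\|\le1/\mu$. The initial term $\zeta(r)^\top P(r)\zeta(r)$ is either zero or at most $\|P(0)\|e^{\bar a\delta}$. Integrating (14) over $[r,t]$ therefore gives $\eta^\top P(t)\eta\le\bar p$, with $\bar p$ independent of $t$ and $\eta$.

*Decay.* The two bounds keep $P$ in a compact set of positive definite matrices, so it exists for all $t\ge0$. By (6) and (13),
$$\frac d{dt}\,\tilde x^\top N\tilde x=-Q(\mathcal C\tilde x)^2-\tilde x^\top NVN\tilde x\le-\frac{\underline v}{\bar p}\,\tilde x^\top N\tilde x.$$
Since $N$ and $N^{-1}$ are bounded, (10) follows. $\square$

### B. Proof of Lemma 3

Let $L:=\sup_t\|E(t)-D\|$. The ratio $\|z(t)\|/\|z(t_0)\|$ lies between $e^{-L(t-t_0)}$ and $e^{L(t-t_0)}$, so
$$\beta:=\sup\{b\in\mathbb R: z(t)=O(e^{-bt})\}$$
is finite. Choose $b\in(\beta,\beta+\alpha)$ that is not an eigenvalue of $D$. Since $b-\alpha<\beta$, we have $Ez=O(e^{-bt})$.

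For each eigenvalue $\lambda$, let $z^\lambda$ be the orthogonal projection of $z$ onto its eigenspace. Then
$$\frac d{dt}\big(e^{\lambda t}z^\lambda\big)=O\big(e^{(\lambda-b)t}\big).$$
If $\lambda>b$, integration over $[t_0,t]$ gives $z^\lambda=O(e^{-bt})$. If $\lambda<b$, the derivative is integrable, so $e^{\lambda t}z^\lambda$ has a limit $w_\lambda$ in the eigenspace. Integration over $[t,\infty)$ then gives $z^\lambda=e^{-\lambda t}w_\lambda+O(e^{-bt})$. Hence
$$z(t)=\sum_{\lambda<b}e^{-\lambda t}w_\lambda+O(e^{-bt}).$$
Since $b>\beta$, some $w_\lambda$ is nonzero. The smallest such $\lambda$, with $w=w_\lambda$, has the required property. $\square$
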